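\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\real}{\mathbb{R}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Haus}{\mathcal{H}^{d-1}}
\newcommand{\Int}{\operatorname{Int}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\kl}{\operatorname{KL}}
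\newcommand{\oprocend}{\unskip\hfill$\bullet$}

\title{Optimal Time-Averaged Mean-Field Error for\\
Kernel-Free $W_1$ Tracking of Slowly Moving Positive Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multiscale controller of Pascual, Huang and Mart\'inez steers a swarm with the potential of a penalized $1$-Wasserstein problem. Its guarantee concerns a continuum, and the error made by $N$ agents enters as a disturbance of unknown size. We determine this error when the planner, with a Kullback--Leibler penalty or with no regularization, is applied directly to the empirical measure. The agents are single integrators in a smooth bounded convex domain of $\real^d$, $d\ge2$, with a smooth positive target and a smooth drift tangent to the boundary. If the target and the drift are slow enough, the $W_1$ distance from the swarm to a macroscopic trajectory, averaged over $[0,T]$, is $O(N^{-1/d}+1/T)$ for every $T\ge1$. This holds for all initial configurations outside a set of relative volume at most $\exp(-TN^{1+1/d})$. The order $N^{-1/d}$ is optimal, and the exceptional set cannot be removed. Without slowness, the bound holds for horizons up to order $N^{1/d}$ if the swarm starts near a smooth macroscopic trajectory whose commanded speed stays a fixed margin below the limit. The proof shows that long transport cells force either a loss of energy or a fast expansion of volume in configuration space.
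\end{abstract}

\section{Introduction}

A controller designed for a density is eventually run by finitely many agents. When the target keeps moving, these agents never settle, and the flow that carries them keeps deforming their arrangement. It is then unclear whether they remain a good approximation of the density over a long mission.

Pascual, Huang and Mart\'inez~\cite{PHM} track a moving density with a planner based on Optimal Transport (OT) for the distance cost, together with a terminal penalty. For a Kullback--Leibler (KL) penalty, the value of the planner is the Lipschitz-regularized divergence of~\cite{GBPRK,BBKRZ}. They prove that the macroscopic flow is input-to-state stable in the sense of~\cite{PM}. The agents implement it through kernels, for which~\cite{PHM} proves convergence of the potentials, without a rate. The resulting velocity error is left as an input of the stability bound. However, the planner is already well defined for an empirical measure. We ask what happens if the kernels are dropped.

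Below the speed limit, the macroscopic flow with KL penalty is a Fokker--Planck equation, so this is also a question on deterministic particle methods for diffusion. Such methods regularize the energy with a kernel~\cite{CCP} or with its Moreau envelope in $W_2$~\cite{LMSS,GMN,Na}, and send a regularization parameter to zero as $N$ grows. The closest error estimates are those of Gallou\"et, M\'erigot and Natale~\cite{GMN} and Natale~\cite{Na}, for porous medium flows. They hold on bounded time intervals and for well-prepared data, and bound the error of the trajectories by order $N^{-1/(2d)}$ after tuning that parameter.

Long horizons meet a further obstacle. Semi-discrete transport energies have critical points with long thin cells, whose error does not vanish as $N\to\infty$~\cite{MSS}. For a fixed target and the quadratic cost, \cite{MSS} shows that one Lloyd step from a well-separated cloud gives an error $O(N^{-1/(2d)})$. Recent works add a stabilizing feedback to the particles~\cite{DG}, or add noise~\cite{GGZ}. Long-time bounds for a locally stabilizing mean-field feedback, with a floor given by the error of independent sampling, appear in~\cite{MF}.

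In this work, we show that the $W_1$ planner needs no such addition, and no parameter that depends on $N$. We consider single integrators, a smooth convex domain of dimension $d\ge2$, and smooth data with a positive target. For a slow target and drift, the time-averaged mean-field error is $O(N^{-1/d}+1/T)$ on every horizon $T\ge1$, outside a superexponentially small set of initial configurations. For faster data, the same holds up to horizons of order $N^{1/d}$, near any smooth trajectory that keeps a margin from the speed limit (Theorem~\ref{thm:main} and Lemma~\ref{le:slow}). To our knowledge, no mean-field rate was known for this planner, even on bounded intervals.

We use a modulated energy, as in~\cite{GMN,Na}. The idea of ruling out bad behavior for almost every initial state through the divergence of the closed loop is in the spirit of Rantzer~\cite{Ra}. The new ingredient is Proposition~\ref{prop:local}: around a locally longest cell, either many agents move at nearly full speed, or their contribution to the divergence grows superlinearly with the length of that cell.

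\section{Notation}

Throughout, $d\ge2$ and $\Omega\subset\real^d$ is compact and convex, with nonempty interior, smooth boundary, outer normal $\nu$ and diameter $D$. We write $B(x,s)$ for the closed ball, $|A|$ for volume and $\Haus$ for surface measure, and we identify a density with its measure. Convexity and radial rearrangement give, respectively,
\begin{equation}\label{eq:basic}
|B(x,s)\cap\Omega|\ge (s/D)^d|\Omega|\quad(x\in\Omega,\ s\le D),
\qquad
\int_A\frac{\diff y}{|y-x|}\le C|A|^{1-1/d}.
\end{equation}
The set of configurations $\bx=(x_1,\dots,x_N)\in\Omega^N$ with distinct points is $\cX$, and
\[
\rho_\bx:=\frac1N\sum_{i=1}^N\delta_{x_i},\qquad r:=N^{-1/d}.
\]
Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $\Omega$ and on the parameters $\epsilon$, $M$, $\delta$ introduced below. In particular, they do not depend on $N$, $T$ or $\bx$.

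\section{Preliminaries}

This section recalls the planner and two standard tools.

\begin{definition}[Planner~\cite{PHM,GBPRK}]
Given a target density $\rho^*$, let
\[
\Psi_{\rho^*}(\phi):=\frac1\epsilon\log\int_\Omega\exp(\epsilon\phi)\diff\rho^*\quad(\epsilon>0),
\qquad
\Psi_{\rho^*}(\phi):=\int_\Omega\phi\diff\rho^*\quad(\epsilon=0).
\]
For a swarm distribution $\rho$, the planner maximizes
\begin{equation}\label{eq:planner}
J(\phi):=\int_\Omega\phi\diff\rho-\Psi_{\rho^*}(\phi)
\end{equation}
over $1$-Lipschitz functions. The \emph{intermediate state} $\sigma_\phi$ is the probability density proportional to $\exp(\epsilon\phi)\rho^*$. \oprocend
\end{definition}

This is the dual of $\min_\sigma\{W_1(\rho,\sigma)+\epsilon^{-1}\kl(\sigma\|\rho^*)\}$, and the Kantorovich dual of $W_1(\rho,\rho^*)$ when $\epsilon=0$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\Psi_{\rho^*}(\psi)\ge\Psi_{\rho^*}(\phi)+\int_\Omega(\psi-\phi)\diff\sigma_\phi .
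\end{equation}

\begin{definition}[Ray]
Let $\phi:\real^d\to\real$ be $1$-Lipschitz. A \emph{ray} from $z$, with length $a>0$ and unit direction $\xi$, is a segment $[z,z+a\xi]$ such that $\phi(z)-\phi(z+a\xi)=a$. \oprocend
\end{definition}

Nearby rays are almost parallel; see~\cite{CFM}. We need this fact in the following form.

\begin{lemma}[Flatness along rays]\label{le:flat}
Let $p$ lie on a ray with direction $\xi$, at distance at least $s>0$ from both ends, and let $A_p(z):=\phi(p)-\xi\cdot(z-p)$.
\begin{itemize}
\item[(a)] For all $z$, $|\phi(z)-A_p(z)|\le|z-p|^2/(2s)$.
\item[(b)] Suppose that a ray of length $a\le s/16$ and direction $\xi'$ has an end within distance $\lambda\le s/4$ of $p$. Then it stays within $2\lambda$ of the line $p+\real\xi$, and $|\xi-\xi'|\le4\lambda/\sqrt{as}$.
\end{itemize}
\end{lemma}
\begin{proof}
With $h=z-p$, comparison with the points $p\mp s\xi$ gives
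\[
s-|h+s\xi|\le\phi(z)-\phi(p)\le|h-s\xi|-s .
\]
Since $|h\pm s\xi|\le s\pm\xi\cdot h+|h|^2/(2s)$, (a) follows.

For (b), let $b$ be the larger of the distances from the ends of the second ray to the line. These ends project onto points of the first ray at distance at least $s/2$ from its ends. Applying (a) at the projections gives $a(1-\xi\cdot\xi')\le2b^2/s$, that is, $|\xi-\xi'|\le2b/\sqrt{as}$. Hence $b\le\lambda+a|\xi-\xi'|\le\lambda+b/2$, and $b\le2\lambda$.
\end{proof}

\begin{lemma}[Parabolic regularity]\label{le:parabolic}
Let $\epsilon>0$, and let $f,g,b$ be smooth on $[0,2]\times\Omega$, with
\[
\partial_tf+\epsilon^{-1}\Delta f+b\cdot\nabla f=-g,\qquad\partial_\nu f=0 .
\]
Then $\|\nabla f\|_\infty$, $\|\nabla^2f\|_\infty$ and $\|\nabla^3f\|_{L^{d+1}}$ on $[0,1]\times\Omega$ are at most $C(\|f\|_{L^2}+\|g\|_\infty+\|\nabla g\|_\infty)$. The latter norms are over $[0,2]\times\Omega$, and $C$ depends only on $\Omega$, $\epsilon$, $\|b\|_\infty$ and $\|\nabla b\|_\infty$.
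\end{lemma}
\begin{proof}
The Neumann Laplacian has maximal $L^q$-regularity for $1<q<\infty$~\cite{DHP}: for zero terminal data, the $W^{2,1}_q$ norm of $h$ is bounded by a multiple of $\|\partial_th+\epsilon^{-1}\Delta h\|_{L^q}$. Fix $q>d+2$. The usual bootstrap, with cutoffs in time and the parabolic Sobolev embedding~\cite{LSU}, bounds $f$ in $W^{2,1}_q$ on $[0,3/2]\times\Omega$. Thus $g+b\cdot\nabla f$ is bounded in $L^q(0,3/2;W^{1,q})$. The space $W^{1,q}$ is the domain of $(1-\Delta)^{1/2}$ under Neumann conditions~\cite{Se}. Applying maximal regularity to $(1-\Delta)^{1/2}f$, cut off in time, therefore bounds $\nabla f$ in $W^{2,1}_q$ on $[0,1]\times\Omega$. As $q>d+2$, this also bounds $\nabla f$ and $\nabla^2f$ uniformly.
\end{proof}

\section{Problem formulation}

Fix $\epsilon\ge0$. The target probability density $\rho^*_t$ and the external drift $v(t,\cdot)$ satisfy the following standing assumption.

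\medskip\noindent
\textbf{(A)} Both $\rho^*$ and $v$ are smooth on $\real\times\Omega$, with $C^6$ norms at most $M$. Moreover, $\rho^*\ge1/M$, and $v\cdot\nu=0$ on $\partial\Omega$.
\medskip

We compare the swarm with solutions of the macroscopic closed loop of~\cite{PHM} along which the speed limit is not active.

\begin{definition}[Unsaturated trajectory]\label{def:traj}
A smooth pair $(\bar\rho,\bar\phi)$ on $[0,\infty)\times\Omega$ is an \emph{unsaturated trajectory} with margin $\delta\in(0,1)$ if $\bar\rho_t=\sigma_{\bar\phi_t}$, $|\nabla\bar\phi|\le1-\delta$, and
\begin{equation}\label{eq:macro}
\partial_t\bar\rho+\nabla\cdot(\bar\rho\,\bar v)=0,\qquad
\bar v:=-\nabla\bar\phi+v,\qquad\partial_\nu\bar\phi=0 .
\end{equation}
Its \emph{variation}, which we require to be finite, is
\[
\omega:=\|\nabla\bar v\|_\infty+\big\|\nabla(\partial_t\bar\phi+\bar v\cdot\nabla\bar\phi)\big\|_\infty. \tag*{$\bullet$}
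\]
\end{definition}

By~\eqref{eq:jensen}, $\bar\phi_t$ maximizes~\eqref{eq:planner} for the pair $(\bar\rho_t,\rho^*_t)$. When $\epsilon=0$, we have $\bar\rho=\rho^*$.

At the microscopic level, we solve~\eqref{eq:planner} with $\rho=\rho_\bx$. The optimal potential $\phi$ has a conical peak at each agent, so $\nabla\phi(x_i)$ is undefined. We let the command $u_i$ be the average of $-\nabla\phi$ over the mass assigned to agent $i$; see~\eqref{eq:command}. For a swarm with a density this rule returns $-\nabla\phi$, which is constant along rays. The closed loop is
\begin{equation}\label{eq:micro}
\dot x_i=u_i(t,\bx)+v(t,x_i),\qquad i\in\{1,\dots,N\}.
\end{equation}
The command uses the current target, but neither its velocity nor the drift. Our goal is to bound the time average of $W_1(\rho_{\bx(t)},\bar\rho_t)$ with constants that do not grow with the horizon.

\section{Kernel-Free Control for Optimal Transport}

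We first describe the closed loop and bound its divergence from below. We then relate this bound to the size of the transport cells.

\subsection{Cells and closed loop}

As in semi-discrete OT for the distance cost~\cite{HS}, the potential is a maximum of cones. For distinct $x_1,\dots,x_N\in\real^d$ and $w\in\real^N$, define on $\real^d$
\[
f_i(y):=w_i-|y-x_i|,\qquad\phi_w:=\max_if_i,\qquad e_i(y):=\frac{y-x_i}{|y-x_i|}.
\]
Let $\widehat L_i:=\{f_i=\phi_w\}$, and call $L_i:=\widehat L_i\cap\Omega$ the \emph{cell} of agent $i$. As $d\ge2$, the sets $\{f_i=f_j\}$, $i\ne j$, are null. Hence
\[
\Phi(t,\bx,w):=\frac1N\sum_iw_i-\Psi_{\rho^*_t}(\phi_w)
\]
is $C^1$, with $\partial_{w_i}\Phi=1/N-\sigma_{\phi_w}(L_i)$ and $\nabla_{x_i}\Phi=-\int_{L_i}e_i\diff\sigma_{\phi_w}$. It is concave in $w$ and invariant under adding a constant to all weights. It tends to $-\infty$ as $|w|\to\infty$ with $\sum_iw_i=0$. From now on, $w$ is a maximizer with zero sum, $\phi:=\phi_w$ and $\sigma:=\sigma_\phi$. Then $c\le\sigma\le C$ on $\Omega$, and
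\begin{equation}\label{eq:command}
\sigma(L_i)=\frac1N,\qquad u_i:=N\int_{L_i}e_i\diff\sigma,\qquad|u_i|\le1 .
\end{equation}

No cell is null, so $|w_i-w_j|<|x_i-x_j|$ for $i\neq j$. It follows that $f_i$ is the only maximal cone near $x_i$, and that $e_i\ne e_j$ on $\{f_i=f_j\}$, which is thus a smooth hypersurface. Three distinct unit vectors are never collinear, so each set $\{f_i=f_j=f_k\}$ is a submanifold of codimension two. Let $\Gamma\subset\real^d$ be the set where exactly two cones are maximal, and let $[\,\cdot\,]$ denote the jump across $\Gamma$.

For $y\in\widehat L_i$, the segment $[x_i,y]$ is a ray contained in $\widehat L_i$. On $\widehat L_i$, we set $X(y):=x_i$, $R(y):=|y-x_i|$ and $e:=e_i$. Then $\nabla\phi=-e$ a.e.\ and, in distributions on $\real^d$,
\begin{equation}\label{eq:laplace}
\Delta\phi=|[e]|\,\Haus|_\Gamma-\frac{d-1}{R}\diff y .
\end{equation}
For $\bx\in\cX$, define the cell radii, their mean, and the transport cost:
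\[
\ell_i:=\max_{y\in L_i}|y-x_i|\ge cr,\qquad
\bar\ell:=\frac1N\sum_i\ell_i,\qquad
W:=\int_\Omega R\diff\sigma\le\bar\ell .
\]
Since $X_\#\sigma=\rho_\bx$ and $W=\int\phi\diff(\rho_\bx-\sigma)$, the function $\phi$ is a Kantorovich potential and $W=W_1(\rho_\bx,\sigma)$. Together with~\eqref{eq:jensen}, this shows that $\phi$ maximizes~\eqref{eq:planner} for $\rho=\rho_\bx$.

\begin{proposition}[Well-posedness]\label{prop:wp}
The maximizer $w$ is unique, and $w$ and $u$ are locally Lipschitz in $(t,\bx)$. From every point of $\cX$, the system~\eqref{eq:micro} has a unique solution for all $t\ge0$, and it remains in $\cX$.
\end{proposition}
\begin{proof}
We first work near a fixed triple $(t,\bx,w)$ in which $w$ is a maximizer, with constants that may depend on this triple. A perturbation of size $\tau$ changes the maximal index only where $|f_j-f_k|\le C\tau$ for some $j\ne k$. In $\Omega$, this set has volume $O(\tau)$. The perturbation changes $\sigma$ by $O(\tau)$, and $e_i$ by at most $2\tau/|y-x_i|$. Thus $\nabla_w\Phi$ and $\nabla_\bx\Phi$ are Lipschitz near the triple.

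Call $j,k$ adjacent if $L_j\cap L_k$ meets $\Gamma\cap\Int\Omega$. The adjacency graph is connected, because removing the sets of codimension two does not disconnect $\Int\Omega$. For small $b\in\real^N$, inequality~\eqref{eq:jensen} gives
\[
\Phi(w)+\nabla_w\Phi(w)\cdot b-\Phi(w+b)
\ge\sum_j\int_{L_j}\max_k\,(f_k+b_k-f_j-b_j)\diff\sigma
\ge c\sum_{j,k\text{ adjacent}}(b_j-b_k)^2 .
\]
The last bound comes from the slab $0<f_j-f_k<(b_k-b_j)/2$ near one point of each interface, and it is uniform near the triple. Hence $\Phi$ is locally strongly concave on zero-sum weights. This gives uniqueness of the maximizer, then its continuity, and then the Lipschitz bounds.

Extend $v$ to a Lipschitz field on $\real^d$. If $x_i\notin\Omega$ has projection $z$ onto $\Omega$, then $(x_i-z)\cdot u_i\le0$ and $(x_i-z)\cdot v(t,z)=0$. Gr\"onwall's inequality for $\dist(x_i,\Omega)^2$ shows that the agents stay in $\Omega$. Finally, let $h=x_j-x_i$. On $L_i$,
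\[
w_j-w_i\le|y-x_j|-|y-x_i|\le-e_i\cdot h+\frac{|h|^2}{2R}.
\]
Averaging and using~\eqref{eq:basic} gives $w_j-w_i\le-u_i\cdot h+C|h|^2/r$. Adding the inequality with $i,j$ exchanged yields $(u_j-u_i)\cdot h\ge-C|h|^2/r$. Distances therefore decay at most exponentially, and no collision occurs.
\end{proof}

For an agent $i$, a coordinate $k$ and $b\in\real^N$, let $g^{ik}_b$ equal $b_j$ on $L_j$ for $j\ne i$, and $b_i+(e_i)_k$ on $L_i$. Define the \emph{instability} of agent $i$, and its mean, by
\begin{equation}\label{eq:q}
q_i:=r^{1-d}\sum_{k=1}^d\min_{b\in\real^N}\int_{\Gamma\cap\Int\Omega}\frac{[g^{ik}_b]^2}{|[e]|}\,\sigma\diff\Haus,
\qquad\bar q:=\frac1N\sum_iq_i .
\end{equation}
The minima are attained, as the integrals are nonnegative quadratic polynomials in $b$. Such interface integrals are familiar from Hessians in semi-discrete OT~\cite{GKL}. We only need an inequality.

\begin{lemma}[Divergence]\label{le:div}
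If $w$ and $u$ are differentiable at $\bx\in\cX$, then $\nabla_{x_i}\cdot u_i\ge(q_i-C)/r$ for all $i$.
\end{lemma}
\begin{proof}
Move $x_i$ by $\tau>0$ along the $k$-th axis, and mark perturbed objects by $\tau$. Let $b$ be the derivative of $w$, and set $g_j:=b_j$ for $j\ne i$ and $g_i:=b_i+(e_i)_k$. Then $f_j^\tau=f_j+\tau g_j+o(\tau)$, uniformly away from $x_i$. Let $j(y)$ be the maximal index at $y$, and write $g=g_{j(y)}=g^{ik}_b$ and $\tilde g=g_{j^\tau(y)}$. As all cells keep mass $1/N$,
\[
\frac{(u_i^\tau-u_i)_k}{N}
=\int_{L_i^\tau}(e_i^\tau-e_i)_k\diff\sigma^\tau
+\int_\Omega\tilde g\diff(\sigma^\tau-\sigma)
+\int_\Omega(\tilde g-g)\diff\sigma .
\]
By~\eqref{eq:basic}, the first term is at least $-C\tau r^{d-1}$. The second term, divided by $\tau$, tends to $\epsilon\operatorname{Var}_\sigma(g)\ge0$ by dominated convergence.

The third integrand vanishes outside a set of volume $O(\tau)$ that stays away from $x_i$. On that set it is at least $-o(1)$, because $f^\tau_{j^\tau}-f_{j^\tau}\ge f^\tau_j-f_j$. Near a point of $\Gamma\cap\Int\Omega$ between cells $j$ and $j'$, the region that passes from $j$ to $j'$ is
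\[
\{0<f_j-f_{j'}<\tau(g_{j'}-g_j)+o(\tau)\},
\]
and $|\nabla(f_j-f_{j'})|=|[e]|$ on $\Gamma$. The coarea formula, applied near compact subsets that exhaust $\Gamma\cap\Int\Omega$, gives
\[
\liminf_{\tau\downarrow0}\frac1\tau\int_\Omega(\tilde g-g)\diff\sigma
\ge\int_{\Gamma\cap\Int\Omega}\frac{[g]^2}{|[e]|}\,\sigma\diff\Haus .
\]
Summing over $k$ and using $N=r^{-d}$ proves the claim.
\end{proof}

\subsection{Long cells force speed or instability}

The next lemma says that agents with a long ray own little nearby volume in other directions.

\begin{lemma}[Corners]\label{le:corner}
Let $0<s'\le s\le1$ and $\theta\in(0,1)$. Let $Y(s',s)$ be the set of points $y\in\widehat L_i$, over all $i$ with $|x_i|\le3$, such that $0<|y-x_i|\le s'$ and some ray from $x_i$ of length $s$ has a direction $\xi$ with $|e_i(y)-\xi|\ge\theta$. Then $|Y(s',s)|\le Cs'/s$, where $C$ depends only on $d$ and $\theta$.
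\end{lemma}
\begin{proof}
Fix $\lambda\le s'$, and consider the agents that contribute a point with $\lambda/2<|y-x_i|\le\lambda$. Each of them emits a ray of length $s$ with some direction $\xi_i$, and two rays of length $\lambda/2$ whose directions differ by at least $\theta$. Let its \emph{tube} be the $\lambda$-neighborhood of $\{x_i+a\xi_i: s/4\le a\le s/2\}$.

We claim that $|x_i-x_j|\le C\lambda$ whenever two tubes meet. This is trivial unless $\lambda/s$ is small. Let $|(x_i+a\xi_i)-(x_j+a'\xi_j)|\le2\lambda$, with $s/4\le a\le a'\le s/2$. Lemma~\ref{le:flat}(b), applied to a piece of length $s/64$ of the ray of $i$, gives $|\xi_i-\xi_j|\le128\lambda/s$. Thus $x_i$ is within $66\lambda$ of $p:=x_j+(a'-a)\xi_j$, which is at distance at least $a'-a$ from both ends of the ray of $j$. If $a'-a\ge264\lambda$, Lemma~\ref{le:flat}(b) applies at $p$ to both short rays of $i$, and gives $\theta\le C\sqrt{\lambda/(a'-a)}$. In either case $a'-a\le C\lambda$, which proves the claim.

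Each tube lies in $B(0,5)$ and has volume at least $cs\lambda^{d-1}$. Taking a maximal disjoint family, we cover the contributed points by at most $C/(s\lambda^{d-1})$ balls of radius $C\lambda$. Their volume is at most $C\lambda/s$. It remains to sum over $\lambda=2^{-k}s'$, $k\ge0$.
\end{proof}

Call agent $i$ \emph{fast} if $|u_i|>1-\delta/2$, and \emph{slow} otherwise. Call agent $o$ \emph{dominant} if $\ell_j\le2\ell_o$ for every cell $L_j$ that meets $B(x_o,5\ell_o)$.

\begin{proposition}[Local alternative]\label{prop:local}
Let $\bx\in\cX$ and let $o$ be dominant. Set $n:=(\ell_o/r)^d$ and $\cN:=\{i:|x_i-x_o|\le5\ell_o\}$. Then either $\cN$ contains at least $cn$ fast agents, or
\begin{equation}\label{eq:alt}
\sum_{i\in\cN}(1+q_i)\ge c\,n\,(\ell_o/r)^{1+1/d}.
\end{equation}
\end{proposition}
\begin{proof}
As $o\in\cN$, we may assume that $n$ exceeds any given constant. Translate and dilate so that $x_o=0$ and $\ell_o=1$, keeping the values of the density $\sigma$. Each cell now has mass $1/n$, the length $r$ becomes $n^{-1/d}$, and $u_i$ and $q_i$ are unchanged. The cells of $\cN$ lie in $B(0,7)$, so $\#\cN\le Cn$.

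Let $\theta:=\delta/8$. For a slow agent and any unit vector $\xi$,
\begin{equation}\label{eq:slow}
\int_{L_i}|e-\xi|^2\diff\sigma=\frac{2(1-u_i\cdot\xi)}{n}\ge\frac\delta n,
\qquad\text{hence}\qquad
\sigma\big(L_i\cap\{|e-\xi|\ge2\theta\}\big)\ge\frac\theta n .
\end{equation}

\emph{Step 1: many slow agents have a long ray.}
Let $p$ be the midpoint of a ray of length one from $x_o$ in $L_o$, with direction $\xi$. For $\eta\le1/2$, Lemma~\ref{le:flat}(a) and the divergence theorem give
\[
\int_{B(p,\eta)}|e-\xi|^2\diff y=2\int_{B(p,\eta)}\xi\cdot\nabla(\phi-A_p)\diff y\le C\eta^{d+1}.
\]
By~\eqref{eq:slow}, at most $C\eta^{d+1}n$ slow agents have their cell inside $B(p,\eta)$. By~\eqref{eq:basic}, at least $c\eta^dn$ cells meet $B(p,\eta/2)$, and their agents lie in $B(0,3)$ by dominance. Fix $\eta$ small. Unless the first alternative holds, at least $c_1n$ slow agents in $B(0,3)$ have a cell that meets $B(p,\eta/2)$ and leaves $B(p,\eta)$, for a constant $c_1>0$. Each of them emits a ray of length $s_1:=\eta/4$.

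\emph{Step 2: many cells are long in separated directions.}
By Lemma~\ref{le:corner}, there are constants $0<s\le s_2\le s_1$ such that $Y:=Y(s_2,s_1)\cup Y(s,s_2)$ has mass $\sigma(Y)\le c_1\theta/4$. Let $G$ be the set of agents from Step 1 with $\sigma(L_i\cap Y)\le\theta/(2n)$. Then $\#G\ge c_1n/2$.

Let $i\in G$. By~\eqref{eq:slow}, some $y\in L_i\setminus Y$ has a direction that differs by at least $2\theta$ from that of a ray of length $s_1$ from $x_i$. This forces $|y-x_i|>s_2$. So $x_i$ emits two rays of length $s_2$ whose directions differ by at least $2\theta$. Every direction differs by at least $\theta$ from one of them, and hence $L_i\cap B(x_i,s)\subset Y\cup\{x_i\}$.

Let $S_i$ be the set of unit vectors $\zeta$ with $x_i+s\zeta\in L_i$. By~\eqref{eq:slow} again, for any unit $\xi$ the cell has mass at least $\theta/(2n)$ in directions $\zeta\in S_i$ with $|\zeta-\xi|\ge2\theta$. As $\ell_i\le2$, there is a constant $c_2>0$ such that
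\begin{equation}\label{eq:directions}
\Haus\{\zeta\in S_i:|\zeta-\xi|\ge2\theta\}\ge c_2/n
\qquad\text{for all }i\in G,\ |\xi|=1 .
\end{equation}
We call $\{x_i+a\zeta:s/3\le a\le2s/3\}$, for $i\in G$ and $\zeta\in S_i$, a \emph{middle segment}.

\emph{Step 3: the field $e$ varies little near the middle segments.}
Let $\lambda:=(\Lambda/n)^{1/(d-1)}$. The constant $\Lambda\ge1$ is chosen in Step 4, and $n$ is then taken so large that $\lambda\le s/100$. From a grid of cubes of diameter $\lambda$, keep those that meet a middle segment and intersect $\Omega$ in positive volume. There are at most $C\lambda^{-d}$ of them; let $U$ be their union. We claim that
\begin{equation}\label{eq:mu}
\mu(U)\le C\Lambda\log n,\qquad\text{where }\mu:=|[e]|\,\Haus|_\Gamma+R^{-1}\diff y .
\end{equation}

In each kept cube $Q$, pick a point $p$ of a middle segment. Take a cutoff $0\le\chi\le1$, equal to one on $B(p,\lambda)$ and supported in $B(p,2\lambda)$, with $|\Delta\chi|\le C\lambda^{-2}$. By Lemma~\ref{le:flat}(a), $\int\chi\,\Delta\phi=\int(\phi-A_p)\Delta\chi\le C\lambda^d$. Thus~\eqref{eq:laplace} gives
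\[
\mu(Q)\le C\lambda^d+C\int_{B(p,2\lambda)}R^{-1}\diff y .
\]
These balls have bounded overlap, so it suffices to bound the integral of $1/R$ over their union $U'$. The part where $R>s/100$ contributes at most $C$.

Suppose that $y\in B(p,2\lambda)\cap\widehat L_j$ and $R(y)\le s/100$. Then $j\in\cN$. By Lemma~\ref{le:flat}(b), $x_j$ lies within $4\lambda$ of a point $p'$ of the ray through $p$, at distance at least $s/6$ from its ends. Applying the lemma again at $p'$ shows that all of $\widehat L_j\cap B(x_j,s/100)$ lies within $8\lambda$ of a line. The integral of $1/R$ over this set is therefore at most $C\lambda^{d-1}\log(1/\lambda)$. Summing over at most $Cn$ agents proves~\eqref{eq:mu}.

\emph{Step 4: a rank argument.}
Let $F:\Omega\to(\real^d)^G$ have the components $g^{ik}_b$, for $i\in G$ and $k\le d$, each with its minimizing $b$ from~\eqref{eq:q}. The map $F$ is constant on every middle segment. Its values on the segments of agent $i$ with directions $\zeta,\zeta'$ differ by the vector that equals $\zeta-\zeta'$ in block $i$ and zero elsewhere. In particular, these differences are orthogonal for different agents.

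Let $F_Q$ be the Lebesgue mean of $F$ over $Q\cap\Omega$. We claim that, for a suitable constant $\Lambda$,
\begin{equation}\label{eq:osc}
\Sigma:=\sum_Q\int_{Q\cap\Omega}|F-F_Q|\diff y\ge c .
\end{equation}
Call $y\in Q\cap\Omega$ \emph{typical} if $|F(y)-F_Q|\le\theta/2$. Call $\zeta\in S_i$ \emph{good} if at least half of its middle segment is typical. The remaining points of $U\cap\Omega$ have volume at most $2\Sigma/\theta$. By polar coordinates, the directions that are not good have total measure at most $C\Sigma$, summed over $i\in G$.

Suppose that $\Sigma$ is below a small constant. Then, for at least $c_1n/4$ agents, the directions that are not good have measure less than $c_2/n$. Using~\eqref{eq:directions} twice, choose for each of them two good directions with $|\zeta_i-\zeta_i'|\ge2\theta$. Each of the two segments has typical points in at least $s/(6\lambda)$ cubes.

Mark each cube independently with probability $12\lambda/s$. Call an agent \emph{served} if both of its segments have a typical point in a marked cube. This has probability at least $1-2\exp(-2)>1/2$. The expected number of served agents is thus at least $c_1n/8$. The expected number of marked cubes is at most $C\lambda^{1-d}=Cn/\Lambda$. For a large constant $\Lambda$, some outcome therefore has $m$ marked cubes and $m'>2m$ served agents.

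Let $P$ be the orthogonal projection onto the span of the $m$ marked vectors $F_Q$. For a served agent, the difference $z_i$ of its two values of $F$ has norm at least $2\theta$ and lies within $\theta$ of this span. Hence $|Pz_i|^2\ge\frac34|z_i|^2$. As the $z_i$ are orthogonal, $m\ge\operatorname{tr}P\ge\frac34m'$. This contradicts $m'>2m$ and proves~\eqref{eq:osc}.

\emph{Step 5: conclusion.}
The map $F$ has bounded variation, with $|DF|\le|[F]|\,\Haus|_\Gamma+CR^{-1}\diff y$ in $\Int\Omega$. We apply the $L^1$ Poincar\'e inequality on each convex set $Q\cap\Omega$. Its proof by integration along segments gives a constant $C\lambda$ that does not depend on the dimension of the range. With the Cauchy--Schwarz inequality and~\eqref{eq:q},
\[
c\le\Sigma\le C\lambda\,|DF|(U\cap\Int\Omega)
\le C\lambda\Big(\mu(U)\,n^{-1+1/d}\sum_{i\in G}q_i\Big)^{1/2}+C\lambda\,\mu(U).
\]
By~\eqref{eq:mu}, the last term is negligible for large $n$, and
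\[
\sum_{i\in G}q_i\ge\frac{c\,n^{1-\frac1d+\frac2{d-1}}}{\log n}
=\frac{c\,n^{1+\frac{d+1}{d(d-1)}}}{\log n}\ge c\,n^{1+\frac{d+1}{d^2}} .
\]
Since $\ell_o/r=n^{1/d}$, this is~\eqref{eq:alt}.
\end{proof}

A covering argument turns the alternative into two global estimates. The second one requires no pointwise bound on the gradient of the test function, which avoids a factor $\log N$ in the main theorem.

\begin{proposition}[Global estimates]\label{prop:global}
Let $\bx\in\cX$, and let $\beta$ be the fraction of fast agents. For every $\Theta\in C^1(\Omega)$,
\begin{align}
\bar\ell&\le C\beta^{1+1/d}+Cr(1+\bar q),\label{eq:key1}\\
\Big|\int_\Omega\Theta\diff(\sigma-\rho_\bx)\Big|
&\le C\beta\|\Theta\|_\infty+Cr\Big(1+\bar q+\int_\Omega|\nabla\Theta|^{d+1}\diff y\Big).\label{eq:key2}
\end{align}
\end{proposition}
\begin{proof}
If $i$ is not dominant, some $j$ has $\ell_j>2\ell_i$ and $|x_j-x_i|\le5\ell_i+\ell_j\le\frac72\ell_j$. Iterating, every agent $i$ leads to a dominant $o'$ with $\ell_{o'}\ge\ell_i$ and $|x_i-x_{o'}|\le7\ell_{o'}$. Among the balls $B(x_o,5\ell_o)$ of dominant agents, select a disjoint family greedily, by decreasing radius. Each agent $i$ can then be assigned to a selected $o$ such that
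\[
\ell_i\le\ell_o,\qquad x_i\in L_i\subset K_o:=B(x_o,18\ell_o)\cap\Omega .
\]
The cells assigned to $o$ have total mass at most $C\ell_o^d$. Let $\cO_1$ be the set of selected agents that satisfy the first alternative of Proposition~\ref{prop:local}, and $\cO_2$ the rest. By disjointness,
\[
\sum_{o\in\cO_1}\ell_o^d\le C\beta,\qquad
\sum_{o\in\cO_2}\ell_o^d\,(\ell_o/r)^{1+1/d}\le C(1+\bar q).
\]
Now $\bar\ell\le C\sum_o\ell_o^{d+1}$. We have $\ell_o\le C\beta^{1/d}$ on $\cO_1$, and $\ell_o\le Cr(\ell_o/r)^{1+1/d}$ on $\cO_2$. This gives~\eqref{eq:key1}.

The left side of~\eqref{eq:key2} is at most $C\sum_o\ell_o^d\operatorname{osc}_{K_o}\Theta$, and $\cO_1$ contributes at most $C\beta\|\Theta\|_\infty$. Let $\kappa:=d+\frac12$. The convex set $K_o$ has volume at least $c\ell_o^d$, so Morrey's inequality (\cite[Lemma~7.16]{GT} and H\"older's inequality) gives
\[
\operatorname{osc}_{K_o}\Theta\le C\ell_om_o,\qquad
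m_o^\kappa:=\ell_o^{-d}\int_{K_o}|\nabla\Theta|^\kappa\diff y .
\]
On $B(x_o,\ell_o)$, the Hardy--Littlewood maximal function of $|\nabla\Theta|^\kappa\mathbf 1_\Omega$ is at least $c\,m_o^\kappa$. These balls are disjoint and $(d+1)/\kappa>1$, so the maximal inequality yields $\sum_o\ell_o^dm_o^{d+1}\le C\int_\Omega|\nabla\Theta|^{d+1}\diff y$. Finally, by Young's inequality, $\ell_om_o\le r\big((\ell_o/r)^{1+1/d}+m_o^{d+1}\big)$. Multiplying by $\ell_o^d$ and summing over $\cO_2$ proves~\eqref{eq:key2}.
\end{proof}

\section{Mean-Field Error over Long Horizons}

It remains to control $\bar q$ and $\beta$ along the closed loop. The first is limited by the finite volume of $\Omega^N$. For the second, our Lyapunov functional is the optimality gap of the macroscopic potential in the planning problem of the finite swarm:
\[
H:=J(\phi)-J(\bar\phi)=\int_\Omega(\phi-\bar\phi)\diff\rho_\bx-\Psi_{\bar\rho}(\phi-\bar\phi).
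\]
Applying~\eqref{eq:jensen} at $\phi$ and at $\bar\phi$, and using $|\nabla\bar\phi|\le1-\delta$, we obtain
\begin{equation}\label{eq:sandwich}
\delta W\le\int_\Omega(\phi-\bar\phi)\diff(\rho_\bx-\sigma)\le H
\le\int_\Omega(\phi-\bar\phi)\diff(\rho_\bx-\bar\rho)\le2W_1(\rho_\bx,\bar\rho).
\end{equation}

\begin{theorem}\label{thm:main}
Let $\Omega\subset\real^d$, $d\ge2$, be a smooth convex body, let $\epsilon\ge0$, and assume \textbf{(A)}. Let $(\bar\rho,\bar\phi)$ be an unsaturated trajectory with margin $\delta$ and variation $\omega$. There are $c,C>0$, depending only on $\Omega,\epsilon,M,\delta$, with the following property. For all $N\ge1$ and $T\ge1$, there is a set $\mathcal E_T\subset\cX$ with
\[
|\mathcal E_T|\le\exp(-TN^{1+1/d})\,|\Omega|^N
\]
such that, if $\bx(0)\in\cX\setminus\mathcal E_T$, $E_0:=W_1(\rho_{\bx(0)},\bar\rho_0)$, and either
\[
\text{(a)}\quad\omega\le c,\qquad\text{or}\qquad
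\text{(b)}\quad\omega^{d+1}\big(E_0+\omega TN^{-1/d}\big)\le c,
\]
then the solution of~\eqref{eq:micro} satisfies
\begin{equation}\label{eq:main}
\frac1T\int_0^T\Big(W_1(\rho_{\bx(t)},\bar\rho_t)+\bar\ell(t)\Big)\diff t
\le C\Big((1+\omega)N^{-1/d}+\frac{E_0}{T}\Big).
\end{equation}
In case (a), for almost every $\bx(0)$, the upper limit of the left side as $T\to\infty$ is at most $CN^{-1/d}$.
\end{theorem}

\begin{proof}
\emph{Step 1: volume.}
By Proposition~\ref{prop:wp}, the time-$T$ map of~\eqref{eq:micro} is injective and locally bi-Lipschitz, and sends $\cX$ into itself. By the theorems of Rademacher and Fubini, for a.e.\ $\bx(0)$ the maps $w$ and $u$ are differentiable at $(t,\bx(t))$ for a.e.\ $t$. By Liouville's formula, the Jacobian of the time-$T$ map is a.e.\ equal to $\exp Z$, where
\[
Z:=\int_0^T\sum_i\big(\nabla_{x_i}\cdot u_i+\nabla\cdot v(t,x_i)\big)\diff t
\ge\frac Nr\int_0^T(\bar q-C)\diff t
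\]
by Lemma~\ref{le:div}. The area formula gives $\int_\cX\exp Z\le|\Omega|^N$. Let $\mathcal E_T$ consist of the set $\{Z>TN/r\}$ and the null sets above. Markov's inequality gives the stated bound on its volume. Outside $\mathcal E_T$,
\begin{equation}\label{eq:qbound}
\int_0^T(1+\bar q)\diff t\le CT .
\end{equation}

\emph{Step 2: energy.}
Define the velocity mismatch
\[
I:=\frac1N\sum_i|u_i+\nabla\bar\phi(x_i)|^2\ge\frac{\delta^2}{4}\,\beta .
\]
The functional $H$ is the maximum over $w$ of $\frac1N\sum_i(w_i-\bar\phi(x_i))-\Psi_{\bar\rho}(\phi_w-\bar\phi)$, so we may differentiate it with $w$ held fixed. Using~\eqref{eq:macro} and $\nabla\phi=-e$,
\[
\dot H=-\frac1N\sum_i\big(u_i+\nabla\bar\phi(x_i)\big)\cdot\dot x_i
+\int_\Omega\partial_t\bar\phi\diff(\sigma-\rho_\bx)
+\int_\Omega(e+\nabla\bar\phi)\cdot\bar v\diff\sigma .
\]
Substitute $\dot x_i=\big(u_i+\nabla\bar\phi(x_i)\big)+\bar v(x_i)$ and~\eqref{eq:command}. This yields
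\begin{equation}\label{eq:Hdot}
\dot H=-I+\int_\Omega e\cdot(\bar v-\bar v\circ X)\diff\sigma
+\int_\Omega(\partial_t\bar\phi+\bar v\cdot\nabla\bar\phi)\diff(\sigma-\rho_\bx)
\le-I+\omega W .
\end{equation}
By~\eqref{eq:key1}, either $W\le CI^{1+1/d}$ or $W\le Cr(1+\bar q)$. In both cases, for a constant $C_1$,
\begin{equation}\label{eq:absorb}
W\le C_1W^{1/(d+1)}I+C_1r(1+\bar q).
\end{equation}
Consider the condition $C_1\omega W^{1/(d+1)}\le\frac12$. If it holds on $[0,t]$, with $t\le T$, then~\eqref{eq:sandwich} and \eqref{eq:qbound}--\eqref{eq:absorb} give
\begin{equation}\label{eq:energy}
\delta W(t)+\frac12\int_0^tI\diff\tau\le2E_0+C\omega rT .
\end{equation}
In case (a), the condition always holds for small $c$, since $W\le D$. In case (b), for small $c$, it holds strictly at $t=0$ by~\eqref{eq:sandwich}, and at every time where~\eqref{eq:energy} holds. As $W$ is continuous, it then holds on $[0,T]$. In both cases, \eqref{eq:energy}, \eqref{eq:key1} and~\eqref{eq:qbound} give
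\begin{equation}\label{eq:micro-bound}
\int_0^T(\beta+\bar\ell)\diff t\le C\big(E_0+(1+\omega)rT\big).
\end{equation}
If $\epsilon=0$, then $\sigma=\bar\rho$ and $W_1(\rho_\bx,\bar\rho)=W\le\bar\ell$, so~\eqref{eq:main} follows.

\emph{Step 3: duality, for $\epsilon>0$.}
Let $\cL h:=(\epsilon\rho^*)^{-1}\nabla\cdot(\rho^*\nabla h)$. For Lipschitz $\psi$ and smooth $h$ with $\partial_\nu h=0$, integration by parts gives
\begin{equation}\label{eq:ibp}
-\int_\Omega\nabla h\cdot\nabla\psi\diff\sigma_\psi=\int_\Omega\cL h\diff\sigma_\psi .
\end{equation}
Let $g$ be smooth on $[0,T]\times\Omega$ and zero near $t=T$, with $|\nabla g|\le1$ and $\int g_t\diff\bar\rho_t=0$. In particular, $|g|\le D$. By Kantorovich duality and a partition of unity in time, $\int_0^TW_1(\rho_\bx,\bar\rho)\diff t$ is the supremum of $\int_0^T\!\int g\diff\rho_\bx\diff t$ over such $g$. Let $f$ be the smooth solution of
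\[
\partial_tf+v\cdot\nabla f+\cL f=-g,\qquad\partial_\nu f=0,\qquad f_T=0,
\]
and extend $f$ and $g$ by zero for $t>T$. By~\eqref{eq:macro} and~\eqref{eq:ibp}, $\ddt\int f\diff\bar\rho=0$, so $\int f_t\diff\bar\rho_t=0$. In the same way, and by the Poincar\'e inequality,
\[
\frac12\ddt\int_\Omega f^2\diff\bar\rho
=\frac1\epsilon\int_\Omega|\nabla f|^2\diff\bar\rho-\int_\Omega fg\diff\bar\rho
\ge c\int_\Omega f^2\diff\bar\rho-C .
\]
Integrating backward from $T$ gives $\|f_t\|_{L^2}\le C$. Lemma~\ref{le:parabolic}, applied on unit time intervals, now shows that $f$ and $\Theta:=\cL f$ satisfy
\begin{equation}\label{eq:f}
\|\nabla f\|_\infty+\|\nabla^2f\|_\infty+\|\Theta\|_\infty\le C,\qquad
\int_0^T\!\!\int_\Omega|\nabla\Theta|^{d+1}\diff y\diff t\le CT .
\end{equation}
By~\eqref{eq:command} and~\eqref{eq:ibp} with $\psi=\phi$,
\[
\frac1N\sum_i\nabla f(x_i)\cdot u_i=\int_\Omega(\nabla f\circ X)\cdot e\diff\sigma
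\le\int_\Omega\Theta\diff\sigma+CW .
\]
Therefore, along~\eqref{eq:micro},
\[
\ddt\int_\Omega f\diff\rho_\bx\le-\int_\Omega g\diff\rho_\bx+\int_\Omega\Theta\diff(\sigma-\rho_\bx)+CW .
\]
We integrate over $[0,T]$ and use $\int f_0\diff\rho_{\bx(0)}=\int f_0\diff(\rho_{\bx(0)}-\bar\rho_0)\le CE_0$. With~\eqref{eq:key2}, \eqref{eq:qbound} and~\eqref{eq:f}, this gives
\[
\int_0^T\!\!\int_\Omega g\diff\rho_\bx\diff t\le CE_0+C\int_0^T(\beta+W)\diff t+CrT .
\]
Taking the supremum over $g$ and using~\eqref{eq:micro-bound} proves~\eqref{eq:main}.

Finally, by the Borel--Cantelli lemma, a.e.\ $\bx(0)$ lies in only finitely many of the sets $\mathcal E_T$ with integer $T$. Since the integrand in~\eqref{eq:main} is bounded, the last claim follows.
\end{proof}

Next, we verify that case (a) applies whenever the target and the drift are slow.

\begin{lemma}[Slow data]\label{le:slow}
Assume \textbf{(A)} and $\|\partial_t\rho^*\|_{C^5}+\|v\|_{C^6}\le\alpha$. If $\alpha$ is small enough in terms of $\Omega,\epsilon,M$, then there is an unsaturated trajectory with margin $1/2$, variation $\omega\le C\alpha$, and $\|\bar\rho-\rho^*\|_\infty\le C\alpha$.
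\end{lemma}
\begin{proof}
Let $\gamma:=(\partial_t\rho^*+\nabla\cdot(\rho^*v))/\rho^*$, so that $\int\gamma\diff\rho^*=0$ and $\|\gamma\|_{C^5}\le C\alpha$. We look for $\bar\rho=(1+\epsilon z)\rho^*$ and $\bar\phi=\epsilon^{-1}\log(1+\epsilon z)$, with $\bar\phi=z$ if $\epsilon=0$. Then~\eqref{eq:macro} becomes the linear problem
\[
\epsilon(\partial_tz+v\cdot\nabla z)+\gamma(1+\epsilon z)=\frac1{\rho^*}\nabla\cdot(\rho^*\nabla z),
\qquad\partial_\nu z=0,\qquad\int_\Omega z\diff\rho^*=0 .
\]
For $\epsilon=0$, this is a solvable elliptic Neumann problem at each time. Schauder estimates for it and for its time derivatives give $\|z\|_{C^2}\le C\alpha$.

For $\epsilon>0$, solve it from $z=0$ at $t=-1$. Conservation of mass preserves the mean condition, and
\[
\frac\epsilon2\ddt\int_\Omega z^2\diff\rho^*
=-\int_\Omega|\nabla z|^2\diff\rho^*-\int_\Omega\gamma z\Big(1+\frac{\epsilon z}2\Big)\diff\rho^* .
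\]
For small $\alpha$, the Poincar\'e inequality gives $\|z_t\|_{L^2}\le C\alpha$ for all $t$. Parabolic Schauder estimates~\cite{LSU} then give $\|z\|_{C^2}\le C\alpha$ on $[0,\infty)\times\Omega$. In both cases, the claims follow from this bound.
\end{proof}

\begin{remark}[Sharpness]
Since $\bar\rho\le C$, the balls of radius $cN^{-1/d}$ around any $N$ points carry at most half of its mass. Thus $W_1(\rho_\bx,\bar\rho_t)\ge cN^{-1/d}$ for every configuration, and no controller achieves a better order.

The exceptional set is also needed. Let $\rho^*$ be uniform on the unit ball, $v=0$ and $\bar\phi=0$, so that $\omega=0$. If all agents start in the hyperplane $\{y_1=0\}$, their cells are symmetric about it, and they never leave it. The error then stays above $\int|y_1|\diff\rho^*$ for all $N$ and $t$. This is the obstruction noted for the quadratic cost in~\cite{MSS}. \oprocend
\end{remark}

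\begin{remark}[Random starts]
Suppose that the agents start independently, with densities at most $K/|\Omega|$. They then fall in $\mathcal E_T$ with probability at most $\exp(-N(TN^{1/d}-\log K))$. For example, take any configuration and move each agent to a uniform point of $B(x_i,r)\cap\Omega$. This gives $K\le CN$ and changes $E_0$ by at most $r$. No randomness is needed afterwards. \oprocend
\end{remark}

\begin{remark}[Tracking and sensing]
For $\epsilon=0$ and slow data, Theorem~\ref{thm:main} bounds the distance to the target itself. From almost every start, the long-time average error is of order $N^{-1/d}$, with no additional lag, although the agents know neither the target velocity nor the drift. For fixed $\epsilon>0$, Lemma~\ref{le:slow} adds a lag of at most $C\alpha$.

The term $\bar\ell$ in~\eqref{eq:main} measures locality. Once the weights are known, agent $i$ computes $u_i$ from the target on its own cell, and the mean radius of the cells obeys the same time-averaged bound. \oprocend
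\end{remark}

\begin{remark}[A particle method for diffusion]
Let $\varrho$ be a smooth positive solution of the Neumann heat equation on $[0,\infty)\times\Omega$. Take $\rho^*$ uniform, $v=0$ and any $\epsilon>\|\nabla\log\varrho\|_\infty$. Then $\bar\rho_t=\varrho_{t/\epsilon}$, with $\bar\phi=\epsilon^{-1}\log\bar\rho$, is an unsaturated trajectory. Suppose that $E_0=O(N^{-1/d})$ and $\bx(0)\notin\mathcal E_T$. For large $N$, case (b) shows that~\eqref{eq:micro} approximates $\bar\rho$ with time-averaged error $O(N^{-1/d})$, for $1\le T$ up to a small multiple of $N^{1/d}$. Here $\epsilon$ stays fixed, because the $W_1$ envelope, unlike the $W_2$ envelope, coincides with the scaled entropy on unsaturated densities. \oprocend
\end{remark}

\section{Conclusions}

We studied the $W_1$ planner of~\cite{PHM}, applied directly to a finite swarm in a smooth convex domain. For a smooth positive target and a smooth tangential drift, both slow enough, its long-time average mean-field error has the optimal order $N^{-1/d}$ from almost every initial configuration. Elongated cells cannot persist, because they either dissipate the modulated energy or expand volume faster than a bounded configuration space allows.

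The result concerns single integrators and an exactly solved planner. It does not cover the $L^2$ penalty, the low-level MPC, or targets that vanish on part of the domain. We also leave open whether the bound holds pointwise in time, and whether the restriction on the horizon in case (b) is necessary.

\end{document}
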